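\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\bk}{\mathbf k}
\newcommand{\alin}{\alpha_{\mathrm{lin}}}
\newcommand{\arem}{\alpha_{\mathrm{rem}}}

\title{Minimax estimation of the whole sensitivity curve\\ in studies transporting prediction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the risk of a prediction model in a target population without outcome data, when the conditional outcome distribution there is an exponential tilt, with parameter $\eta$, of the one in a source population. The available asymptotic representation for estimating this risk holds at one fixed $\eta$. We prove a representation that is uniform over a growing range of $\eta$, and we find the minimax rate exponent for every range $|\eta|\le 1+t\log n$. With $d$ covariates and an outcome distribution of H\"older smoothness $s$, uniformly consistent estimation is possible for $t<s/(s+d)$ and, without a tail condition, impossible for $t>s/(s+d)$. Below this threshold the exponent can have infinitely many linear pieces, and at the threshold it jumps. For binary outcomes satisfying a tail condition, we find the minimax exponent for the curve on the entire real line, and the thresholds above which the entire curve admits efficient simultaneous inference.
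\end{abstract}

\section{Introduction}

A prediction model is often developed where outcomes are recorded and then used where they are not. Its risk (expected loss) in this second, target, population is identified if the outcome has the same distribution given covariates in both populations. Because the data cannot confirm this, Steingrimsson, Robertson, and Dahabreh \cite{SRD} let the two conditional distributions differ by an exponential tilt with parameter $\eta$, and proposed reporting the target risk $\phi(\eta)$ as a function of $\eta$.

Their main result \cite[Theorem 1]{SRD} concerns an augmented estimator at one fixed $\eta$. Under Donsker and boundedness conditions, its proof gives an error of order
\begin{equation}\label{old}
n^{-1/2}+\|\widehat b-b\|_2\big(\|\widehat p-p\|_2+\|\widehat c-c\|_2\big),
\end{equation}
where $b$ is the tilted conditional risk, $p$ is the conditional probability of belonging to the source sample, and $c$ normalizes the tilt. A global sensitivity analysis, however, moves $\eta$ until the conclusions change. As $|\eta|$ grows, the tilt favors outcomes that may be rare in the source sample, and the constants in \eqref{old} can grow exponentially. The theorem therefore does not say how much of the curve can be estimated, or how well.

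There is much related work. Tilt models go back at least to \cite{RRS}, and influence function-based estimators for a fixed tilt appear in \cite{Sch,Dah}. The effect of a large tilt has been studied for importance sampling \cite{CD} and, closest in aim to this paper, for tilted treatment densities \cite{SSK}, where the upper bounds rest on product-rate conditions. For fixed functionals, product remainders can be reduced by higher-order influence functions \cite{R08,R17,LMNR} or by undersmoothing on separate folds \cite{NR}. Recent corrections of arbitrary order include \cite{KL,CK,CS}, and recent lower bounds under rough covariate densities include \cite{AL,HL}. To our knowledge, none of these results gives the minimax rate of a sensitivity curve jointly in the tilt and the smoothness of the nuisance functions.

Here, we determine that rate up to factors $n^{o(1)}$. Theorem \ref{upper} gives a representation that is uniform in $\eta$, and Theorem \ref{lower} shows that the resulting exponent cannot be improved. Theorem \ref{whole} treats the entire real line. For bounded $\eta$, our conditions for root-$n$ estimation are those familiar from higher-order influence functions, and we claim no novelty for them. The contribution is the dependence on the range of $\eta$, in which terms of every order can, one after another, determine the rate.

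\section{Aims of the analysis, study design, and observed data}

We observe $n$ independent copies of $O=(X,S,SY)$, where $X\in[0,1]^d$, and $S$ equals $1$ in the source sample and $0$ in the target sample. Let $n_0$ be the size of the target sample and $\Pn$ the empirical mean. Put
\[
\pi_0=\Pr[S=0],\qquad p(x)=\Pr[S=1\mid X=x],\qquad \omega=(1-p)/p,
\]
and, for a function $\chi$ of the outcome, $m[\chi](x)=\E[\chi(Y)\mid X=x,S=1]$.

The prediction model $h$ is built on independent data and treated as fixed. It can be any measurable function with values in $[0,1]$. The loss satisfies $|L|\le1$ and is $A$-Lipschitz in the prediction, where $A\ge3$ is a constant. After rescaling, this covers the Brier loss and the squared and absolute losses for bounded outcomes. We write $L_x(y)=L(y,h(x))$. Our aim is to estimate the target risk uniformly over $|\eta|\le\eta_n$, where $\eta_n\le n^A$.

\section{Sensitivity analysis model and regularity conditions}

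\subsection{Identification under the exponential tilt model}

The model of \cite{SRD} states that the conditional outcome density in the target population is proportional to $e^{\eta q(y)}$ times the one in the source population. We assume that $q$ is bounded and scale it to take values in $[0,1]$. Define
\[
w_\eta(y)=e^{\eta q(y)-\max(\eta,0)},\qquad c_\eta=m[w_\eta],\qquad b_\eta(x)=m[w_\eta L_x](x)/c_\eta(x),
\]
so that $e^{-|\eta|}\le c_\eta\le1$. As shown in \cite{SRD}, the target risk is $\phi(\eta)=\E[b_\eta(X)\mid S=0]$, and its non-parametric influence function is
\[
\Phi_\eta=\frac{H_\eta-(1-S)\phi(\eta)}{\pi_0},\qquad
H_\eta=(1-S)b_\eta(X)+S\omega(X)\frac{w_\eta(Y)\{L_X(Y)-b_\eta(X)\}}{c_\eta(X)}.
\]

\subsection{Regularity conditions}

Let $\mathcal H(s,A)$ contain the functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $A$, those of that order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $A$. Fix $s,s_p>0$, $t\in[0,\infty)$, and $\gamma\in[0,d/s]$. The model $\mathcal P_n$ consists of the distributions that satisfy the following conditions for all $|\eta|\le\eta_n$.
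\begin{itemize}
\item[C1.] Positivity: $X$ has a density with values in $[1/A,A]$, and $1/A\le p\le1-1/A$.
\item[C2.] Smoothness: $p\in\mathcal H(s_p,A)$, and $m[\chi]\in\mathcal H(s,A)$ for every measurable $\chi$ with $|\chi|\le1$.
\item[C3.] Flatness near zero: $c_\eta(x')\le A\{c_\eta(x)+\|x-x'\|^s\}$ for all $x,x'$.
\item[C4.] Small values: $c_\eta\ge n^{-t}/A$, and $\Pr[c_\eta(X)\le u]\le Au^\gamma$ for all $u>0$.
\end{itemize}
Neither the covariate density nor $h$ needs to be smooth.

Condition C4 is no restriction when $\gamma=0$ and $\eta_n\le\log A+t\log n$. If $q(Y)$ has a conditional density bounded below on $[0,1]$, its first part holds, for large $A$, on the much wider range $\eta_n=n^t$. Its second part is a margin condition in the sense of \cite{AT}. Values $\gamma>d/s$ add nothing: by C1 and C3, $c_\eta(x)=u$ implies $\Pr[c_\eta(X)\le2Au]\gtrsim u^{d/s}$, so $c_\eta$ would be bounded below and we could take $t=0$.

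Condition C3 is a version of the flatness condition of \cite{RSH}. It is automatic if $s\le1$ or $t=0$. For $s\le2$ it holds, with a larger constant, whenever $c_\eta$ extends to a nonnegative function of bounded H\"older norm on $\mathbb R^d$, because then $c_\eta(x+v)+c_\eta(x-v)\le2c_\eta(x)+C\|v\|^s$. In other cases it is an additional assumption.

\section{Estimation and inference}

\subsection{Rate exponents}

Put $\sigma=s/d$, $\rho=s_p/d$, and $t_*=s/(s+d)$. For $0\le\tau<t_*$, define
\begin{align}
\alpha_0(\tau)&=\gamma\tau+(\sigma-\tau)+\min\{\rho,\sigma-\tau\},\notag\\
\alpha_r(\tau)&=\gamma\tau+\frac{r^2\{\sigma-(1+\sigma)\tau\}+r(1-\gamma\sigma)\tau}{r(2\sigma+1)-1},\qquad r=1,2,\dots.\label{alpha}
\end{align}
For $\tau\ge t_*$, put $\alpha_r(\tau)=\gamma t_*$ for every $r\ge0$.

These exponents describe the region where $c_\eta$ is of order $n^{-\tau}$. The influence function contributes $\alpha_1(\tau)=(1-\tau+\gamma\tau)/2$, products of $r$ estimation errors contribute $\alpha_r$, and the unknown covariate density contributes $\alpha_0$. Define
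\[
\alin=\min\{\alpha_1(0),\alpha_1(t)\},\qquad
\arem=\min_{r\in\{0,2,3,\dots\}}\min\{\alpha_r(0),\alpha_r(t)\}.
\]
The minimum is attained, because $\alpha_r(\tau)\to\infty$ as $r\to\infty$ when $\tau<t_*$.

\subsection{Estimation for non-nested designs}

We expand $b_\eta$ in a geometric series around a pilot estimator and estimate the factors of each term on separate folds, as in \cite{NR,KL}. We then decompose each factor by resolution and keep a product only when our bound on its noise is below our bound on its size. Discarding products of fine resolutions is an idea of \cite{KP,R08,R17}. Here it is applied at every order, with a rule that depends on the local size of $c_\eta$.

Fix $\epsilon>0$ with $3\epsilon<t_*$ and $\epsilon<\rho(1-3\epsilon)$. If $t<t_*$, also require $3\epsilon<t_*-t$. Put
\[
\mu=n^{-\epsilon},\qquad u_*=n^{-t_*+3\epsilon},\qquad J=\lceil1/\epsilon\rceil.
\]
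A \emph{resolution} is a power $k$ of $2^d$, and it partitions $[0,1]^d$ into $k$ congruent cubes. The \emph{smoother} at resolution $k$ is the least squares polynomial fit of degree $\lceil\max(s,s_p)\rceil-1$ on each cube, taken to be zero if it is not unique. Let $k_*$ be the smallest resolution that is at least $n^{1-t_*}$, let $K$ be the largest that is at most $n^{1-3\epsilon}$, and let $K^+=2^dK$.

Split the data into $2J+2$ folds of nearly equal size: a pilot fold, $J$ outcome folds, $J$ selection folds, and an evaluation fold. We describe the case $\eta\ge0$; for $\eta<0$, replace $(q,\eta)$ by $(1-q,-\eta)$. Starting from zero, cover $[0,\eta_n]$ by consecutive intervals
\[
[\eta_0,\eta_0+\varrho/2),\qquad \varrho=\max\big\{1,\ \eta_0/((t+2)\log n)\big\}.
\]
There are $O(\log^2n)$ of them. Below, $\eta_0$ is the left endpoint of the interval containing $\eta$.

\medskip\noindent\textbf{Pilot estimators:} Let $\widetilde m[\chi]$ be the smoother of $\chi(Y)$ at resolution $k_*$, computed from the source observations in the pilot fold. Put $\widetilde c_\eta=\widetilde m[w_\eta]$ and $\widetilde b_\eta(x)=\widetilde m[w_\eta L_x](x)/\widetilde c_\eta(x)$. The \emph{level} $u(x)$ is the largest of $1,1/2,1/4,\dots$ not exceeding $\widetilde c_{\eta_0}(x)$, or zero if there is none. Call $x$ \emph{active} if $u(x)\ge u_*$.

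\medskip\noindent\textbf{Odds of selection:} Let $\widetilde p,\widehat p_1,\dots,\widehat p_J$ be the smoothers of $S$ at resolution $K$ in the pilot and selection folds, with $\widetilde p$ truncated to $[1/A,1]$. Put
\[
\widehat\omega=\frac1{\widetilde p}\sum_{j=0}^J\prod_{a=1}^j\Big(1-\frac{\widehat p_a}{\widetilde p}\Big)-1.
\]

\noindent\textbf{Residuals:} For active $x$, define
\[
R_1(y,x)=\frac{w_\eta(y)\{L_x(y)-\widetilde b_\eta(x)\}}{\widetilde c_\eta(x)},\qquad
R_a(y,x)=1-\frac{w_\eta(y)}{\widetilde c_\eta(x)}\quad(a\ge2).
\]
Let $\widehat R_{a,k}(x)$ be the value at $x$ of the smoother of $R_a(Y,x)$ at resolution $k$, computed from the source observations in outcome fold $a$. For an evaluation observation $O$, put
\[
D_{a,k}=\begin{cases}
\widehat R_{a,k_*}(X),&k=k_*,\\
\widehat R_{a,k}(X)-\widehat R_{a,k/2^d}(X),&k_*<k\le K,\\
R_a(Y,X)-\widehat R_{a,K}(X),&k=K^+.
\end{cases}
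\]

\noindent\textbf{Products:} An \emph{index} is a vector $\bk=(k_1,\dots,k_r)$ of resolutions in $[k_*,K^+]$, with $1\le r\le J$ and at most one entry equal to $K^+$. Put $T_\bk=V\prod_{a\le r}D_{a,k_a}$, where $V=S\widehat\omega(X)$ if some entry equals $K^+$, and $V=1-S$ otherwise. Thus $Y$ is used only when it is observed. With $k_{(1)}\ge\dots\ge k_{(r)}$ the ordered entries and $v(k)=\max\{\mu^2,k/(nu)\}$, define
\[
B(\bk,u)=u^\gamma\prod_{a:\,k_a>k_*}\frac{k_a^{-\sigma}}u,\qquad
N(\bk,u)=\Big\{\frac{u^{\gamma-1}}n\prod_{a=2}^r v(k_{(a)})\Big\}^{1/2}.
\]
The index $\bk$ is \emph{kept} at level $u$ if $r=1$ or $N(\bk,u)\le B(\bk,u)$. Let
\[
\widehat H_\eta(O)=I(X\text{ is active})\Big\{(1-S)\widetilde b_\eta(X)+\sum_{\bk\text{ kept at }u(X)}T_\bk\Big\}.
\]
Rotate the roles of the folds so that each observation is evaluated once, and put
\[
\widehat\phi(\eta)=\frac1{n_0}\sum_{i=1}^n\widehat H_\eta(O_i).
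\]
If a denominator vanishes, set the estimate to zero. In Appendix \ref{app:upper} we prove the following result.

\begin{theorem}\label{upper}
Let $C_0=3(2\sigma+\rho+\gamma)+1$, and write
\[
\widehat\phi(\eta)-\phi(\eta)=\Pn\Phi_\eta+\mathrm{Rem}(\eta).
\]
Uniformly over $\mathcal P_n$:
\begin{itemize}
\item The linear term satisfies $\sup_{|\eta|\le\eta_n}|\Pn\Phi_\eta|=O_P(n^{-\alin}\log^3n)$.
\item The remainder satisfies
\[
\sup_{|\eta|\le\eta_n}|\mathrm{Rem}(\eta)|=O_P\big(n^{-\alin-\epsilon/2}+n^{-\arem+C_0\epsilon}\big).
\]
\end{itemize}
\end{theorem}

Since $\epsilon$ can be arbitrarily small, every exponent below $\min\{\alin,\arem\}$ is attainable. If $\arem>\alin$ and $\epsilon$ is small, the remainder is polynomially smaller than $n^{-\alin}$. For $t=0$ this happens when $s>d/4$ and $s+s_p>d/2$. By comparison, inserting the usual regression rates in \eqref{old} gives a root-$n$ bound only when $s\ge d/2$ and $ss_p\ge d^2/4$.

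\subsection{Optimality of the rate}

In Appendix \ref{app:lower} we show that the exponent is optimal, already for a binary outcome and a constant prediction.

\begin{theorem}\label{lower}
Let $Y$ be binary, $q(y)=y$, $h\equiv0$, and $L$ the Brier loss. Let $\eta_n=1+t\log n$, and let $A$ exceed a constant depending on $d,s,s_p,\gamma$. For every $\alpha>\min\{\alin,\arem\}$,
\[
\liminf_{n\to\infty}\ \inf_{\check\phi}\ \sup_{P\in\mathcal P_n}
P\Big[\sup_{|\eta|\le\eta_n}|\check\phi(\eta)-\phi(\eta)|\ge n^{-\alpha}\Big]\ge\frac12,
\]
where the infimum is over all estimators. If $\gamma=0$ and $t>t_*$, the same holds with $n^{-\alpha}$ replaced by a positive constant.
\end{theorem}

Thus the minimax exponent is $\min\{\alin,\arem\}$. When $\arem<\alin$, no estimator has a representation with a better remainder exponent than that of Theorem \ref{upper}. Except for the bound involving $\alpha_0$, the proof takes $X$ uniform and $p\equiv1/2$, so the other bounds persist when the design is known.

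\subsection{Inference on the entire curve for binary outcomes}

Let $Y$ be binary, $q(y)=y$, $g(x)=\Pr[Y=1\mid X=x,S=1]$, and $0<\gamma\le d/s$. Let $\mathcal Q$ contain the distributions that satisfy C1 and C2, for which $g$ and $1-g$ satisfy the inequality in C3, and for which
\[
\Pr[\min\{g(X),1-g(X)\}\le u]\le Au^\gamma\qquad\text{for all }u>0.
\]
Use $\widehat\phi$ with $t=\max\{2,2/\gamma\}$ and $\eta_n=t\log n$. Let $\widehat H^1_\eta$ be $\widehat H_\eta$ with only the indices of length one, and put $\widehat\Phi_\eta=(n/n_0)\{\widehat H^1_\eta-(1-S)\widehat\phi(\eta)\}$. Hold these estimators constant beyond $\pm\eta_n$. Appendix \ref{app:whole} proves the next theorem.

\begin{theorem}\label{whole}
Over $\mathcal Q$:
\begin{itemize}
\item The minimax exponent for $\sup_{\eta\in\mathbb R}|\check\phi(\eta)-\phi(\eta)|$, in the sense of Theorems \ref{upper} and \ref{lower}, is
\[
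\min\Big\{\frac12,\ \frac{2s}d,\ \frac{s+s_p}d,\ \frac{\gamma s}{s+d}\Big\}.
\]
\item Suppose that the last three numbers exceed $1/2$ and that $\epsilon$ is small enough. Then $\sup_{\eta\in\mathbb R}|\mathrm{Rem}(\eta)|=o_P(n^{-1/2})$. For each $P\in\mathcal Q$, the process $\sqrt n(\widehat\phi-\phi)$ converges weakly in $\ell^\infty(\mathbb R)$ to the centered Gaussian process with covariance $\E[\Phi_\eta\Phi_{\eta'}]$. For independent standard normal $Z_i$, the process $n^{-1/2}\sum_iZ_i\widehat\Phi_\eta(O_i)$ has the same limit given the data, in probability.
\end{itemize}
\end{theorem}

The cost of passing from one value of $\eta$ to all values is therefore the condition $\gamma>(s+d)/(2s)$. It is sharp apart from the case of equality.

\subsection{Estimation for nested designs}

In a nested design the target parameter is $\psi(\eta)=\E[SL_X(Y)+H_\eta]$ \cite{SRD}. The proof of Theorem \ref{upper} bounds $\Pn(\widehat H_\eta-H_\eta)$. Hence the same theorem holds for $\widehat\psi(\eta)=\Pn\{SL_X(Y)+\widehat H_\eta\}$, with influence function $SL_X(Y)+H_\eta-\psi(\eta)$.

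\section{Selecting the range of the sensitivity parameter}

Take $\gamma=0$, so that nothing is assumed about how rare the favored outcomes are. Every $\alpha_r$ then decreases in $t$, and the minimax exponent is $\min_{r\ge0}\alpha_r(t)$.

Suppose $s>d/4$. The numbers $M_r=r(r+1)(2\sigma+1)-(2r+1)$, $r\ge1$, are positive and increasing. By \eqref{alpha}, for $t<t_*$ the difference $\alpha_{r+1}(t)-\alpha_r(t)$ has the sign of $M_r\{\sigma-(1+\sigma)t\}-t$. So $\alpha_r$ is the smallest of $\alpha_1,\alpha_2,\dots$ on $[t_{r-1},t_r]$, where
\[
t_0=0,\qquad t_r=\frac{\sigma M_r}{(1+\sigma)M_r+1}\uparrow t_*.
\]
As $t\uparrow t_*$, this minimum tends to $t_*/(2\sigma+1)>0$, whereas at $t_*$ it is zero. If $s\ge d$, then $\alpha_0\ge\alpha_1$, so all of these pieces appear in the minimax exponent. Table \ref{tab} shows the case $s=d$, which includes a Lipschitz regression on one covariate.

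\begin{table}[ht]
\centering
\caption{Minimax exponent on the range $|\eta|\le1+t\log n$ when $s=d$ and $\gamma=0$.}\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Range of $t$&Exponent&Order that determines the rate\\
\midrule
$[0,3/7]$&$(1-t)/2$&1\\
$[3/7,13/27]$&$(4-6t)/5$&2\\
$[13/27,29/59]$&$(9-15t)/8$&3\\
$t\uparrow1/2$&tends to $1/6$&tends to infinity\\
$t\ge1/2$&$0$&\\
\bottomrule
\end{tabular}
\end{table}

Two thresholds thus limit the range that the data can support. Polynomial accuracy is possible exactly for $t<s/(s+d)$. The linear term dominates, in the sense that $\arem>\alin$, exactly for
\[
t<\min\Big\{\frac{4s-d}{4s+3d},\ \frac{2(s+s_p)-d}{d}\Big\}.
\]

For comparison, at level $u=n^{-t}$ the usual bound on the relative error of a smoother is $k^{-\sigma}/u+\{k/(nu)\}^{1/2}$. Optimizing $k$ and multiplying two such errors, as in \eqref{old}, gives the exponent $2\{\sigma-(1+\sigma)t\}/(2\sigma+1)$. For $t<t_*$ this is below $\alpha_r(t)$ for every $r\ge2$. When $s=d$, it exceeds $\alin$ only for $t<1/5$, compared with the optimal $t<3/7$.

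\section{Discussion}

We extended the asymptotic representation of \cite{SRD} from one tilt to growing ranges of tilts and, for binary outcomes, to the entire curve, with matching lower bounds. The scale $n^{-s/(s+d)}$, below which a nonnegative H\"older function cannot be estimated with small relative error, is known from density and entropy estimation \cite{PR,HJWW}. Our results describe how the difficulty of estimating the curve increases as the tilt approaches that scale.

The results have limitations. They use H\"older conditions and bounded $q$ and $L$, whereas \cite{SRD} imposes high-level conditions on arbitrary nuisance estimators, so neither set of assumptions contains the other. The rates are determined only up to factors $n^{o(1)}$, and particular families of continuous outcomes may allow faster rates. The estimator uses the constants of the model and needs many folds when $\epsilon$ is small. We have not studied its finite-sample performance. Adaptation, unbounded tilt functions, and the rate without C3 remain to be addressed.

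\begin{thebibliography}{99}\small
\bibitem{SRD} J. A. Steingrimsson, S. E. Robertson, and I. J. Dahabreh, ``Sensitivity analysis for studies transporting prediction models,'' arXiv:2306.08084, 2023.
\bibitem{RRS} J. M. Robins, A. Rotnitzky, and D. O. Scharfstein, ``Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models,'' in \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, Springer, 2000.
\bibitem{Sch} D. O. Scharfstein et al., ``Semiparametric sensitivity analysis: unmeasured confounding in observational studies,'' arXiv:2104.08300, 2021.
\bibitem{Dah} I. J. Dahabreh et al., ``Global sensitivity analysis for studies extending inferences from a randomized trial to a target population,'' arXiv:2207.09982, 2022.
\bibitem{CD} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.
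\bibitem{SSK} K. Schindl, S. Shen, and E. H. Kennedy, ``Incremental effects for continuous exposures,'' arXiv:2409.11967, 2024.
\bibitem{R08} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, ``Higher order influence functions and minimax estimation of nonlinear functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008.
\bibitem{R17} J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart, ``Minimax estimation of a functional on a structured high-dimensional model,'' \emph{Ann. Statist.}, vol. 45, 2017.
\bibitem{LMNR} L. Liu, R. Mukherjee, W. K. Newey, and J. M. Robins, ``Semiparametric efficient empirical higher order influence function estimators,'' arXiv:1705.07577, 2017.
\bibitem{NR} W. K. Newey and J. M. Robins, ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138, 2018.
\bibitem{KL} V. Koltchinskii and M. Li, ``Functional estimation in high-dimensional and infinite-dimensional models,'' arXiv:2310.16129, 2023.
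\bibitem{CK} W. Chang and A. K. Kuchibhotla, ``Sharp debiasing for smooth functional estimation in Banach spaces,'' arXiv:2604.01470, 2026.
\bibitem{CS} V. Chernozhukov and C. Shi, ``Higher-order deep debiasing for nonlinear functionals of regression,'' arXiv:2612.28523, 2026.
\bibitem{AL} P. M. Aronow and P. Lopatto, ``Nearly-minimax variance estimation under rough random design,'' arXiv:2607.13170, 2026.
\bibitem{HL} Y. Hou and Z. Li, ``Minimax rates for pointwise CATE estimation: the role of design smoothness,'' arXiv:2610.18623, 2026.
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov, ``Fast learning rates for plug-in classifiers,'' \emph{Ann. Statist.}, vol. 35, 2007.
\bibitem{RSH} K. Ray and J. Schmidt-Hieber, ``A regularity class for the roots of nonnegative functions,'' \emph{Ann. Mat. Pura Appl.}, vol. 196, 2017.
\bibitem{KP} G. Kerkyacharian and D. Picard, ``Estimating nonquadratic functionals of a density using Haar wavelets,'' \emph{Ann. Statist.}, vol. 24, 1996.
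\bibitem{PR} T. Patschkowski and A. Rohde, ``Adaptation to lowest density regions with application to support recovery,'' \emph{Ann. Statist.}, vol. 44, 2016.
\bibitem{HJWW} Y. Han, J. Jiao, T. Weissman, and Y. Wu, ``Optimal rates of entropy estimation over Lipschitz balls,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol. 113, 1999.
\bibitem{WY} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inform. Theory}, vol. 62, 2016.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Asymptotic representation of the estimator}\label{app:upper}

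We prove Theorem \ref{upper}. Throughout, $n$ is large and $C$ depends only on $d,s,s_p,\gamma,t,A,\epsilon$. By symmetry we take $\eta\ge0$. Fix one rotation of the folds and one interval $[\eta_0,\eta_0+\varrho/2)$, and write $c^\circ=c_{\eta_0}$.

\subsection{Reduction to a single value of the sensitivity parameter}

Let $\mathcal D$ be the closed complex disc with center $\eta_0$ and radius $\varrho$. We extend all formulas to $\eta\in\mathcal D$ by putting $w_\eta=e^{-\eta z}$ with $z=1-q(y)$. The levels $u(x)$ do not depend on $\eta\in\mathcal D$. For a complex random variable, $\Var F$ means $\E|F-\E F|^2$.

If $z\le1/\varrho$, then $|(\eta-\eta_0)z|\le1$. Hence $|w_\eta|\le ew_{\eta_0}$ and $\operatorname{Re}w_\eta\ge e^{-1}\cos(1)w_{\eta_0}\ge w_{\eta_0}/6$. If $z>1/\varrho$, then $\varrho>1$ and $\eta_0=\varrho(t+2)\log n$, so both $|w_\eta|$ and $w_{\eta_0}$ are at most $en^{-t-2}$. Because $c^\circ\ge n^{-t}/A$, on $\mathcal D$ we have
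\begin{equation}\label{cx}
|w_\eta|\le e,\qquad m[|w_\eta|]\le Cc^\circ,\qquad |c_\eta|\ge c^\circ/7.
\end{equation}
Thus $b_\eta$, $\phi(\eta)$, and $H_\eta$ are holomorphic in $\eta$, and
\begin{equation}\label{Hmom}
|b_\eta|\le C,\qquad \E[|H_\eta|\mid X]\le C,\qquad \E[|H_\eta|^2\mid X]\le C/c^\circ(X).
\end{equation}
For a random holomorphic function $F$ on $\mathcal D$, Cauchy's formula gives
\begin{equation}\label{cauchy}
\E\sup_{|\eta-\eta_0|\le\varrho/2}|F(\eta)|\le2\sup_{\eta\in\mathcal D}\E|F(\eta)|.
\end{equation}
So bounds at fixed $\eta\in\mathcal D$ give uniform bounds, at the cost of a factor $O(\log^2n)$ for the number of intervals.

Each $\alpha_r$ is concave on $[0,t_*)$, and its left limit at $t_*$ is at least $\gamma t_*$, because $\gamma\sigma\le1$ and $t_*<\sigma$. Therefore
\begin{equation}\label{conc}
\alpha_r(\tau)\ge\min\{\alpha_r(0),\alpha_r(t)\}\qquad(0\le\tau\le t).
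\end{equation}

\noindent\textbf{The linear term:} Put $t'=\min(t,t_*)$. Summing C4 over dyadic values of $c^\circ$ gives
\[
\E\big[I\{c^\circ(X)\ge n^{-t'}/A\}/c^\circ(X)\big]\le C\max\{1,n^{t'(1-\gamma)}\}\log n.
\]
The event $c^\circ(X)<n^{-t'}/A$ is empty if $t\le t_*$, and otherwise has probability at most $Cn^{-\gamma t_*}$. Split $\Phi_\eta$ according to this event and center both parts. Use the first moment in \eqref{Hmom} on the event and the second moment off it. Since $1-t_*\ge\gamma t_*$, we get $\E|\Pn\Phi_\eta|\le Cn^{-\alin}\sqrt{\log n}$. With \eqref{cauchy}, this proves the first assertion.

\subsection{Properties of the smoothers}

Let $\mathcal G$ be generated by the pilot fold, the pairs $(X,S)$ in the outcome folds, and the covariates in the selection folds. We define an event $\mathcal E\in\mathcal G$ whose probability tends to one uniformly over $\mathcal P_n$.

On a cube at resolution $k\le K$, take the monomials rescaled to that cube, and multiply their sample Gram sum by $k/n$. By C1, the expectation of this matrix has eigenvalues in $[1/C,C]$. Its dimension is fixed and $n/k\ge n^{3\epsilon}$. Bernstein's inequality and a union bound give the same eigenvalue bounds, with a larger $C$, for all the sample matrices in use. On this event every smoother is a weighted sum of responses with the following properties:
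\begin{itemize}
\item its weights at $x$ vanish outside the cube containing $x$;
\item at most $Cn/k$ weights are nonzero, and each is at most $Ck/n$ in absolute value;
\item it reproduces polynomials of the fitted degree.
\end{itemize}
Let $\chi$ be bounded and possibly complex. By Taylor's theorem and C2, given the design, the smoother of $\chi(Y)$ at a point of the cube $Q$ satisfies
\begin{equation}\label{sm}
|\text{bias}|\le C\|\chi\|_\infty k^{-\sigma},\qquad \text{variance}\le C\frac kn\sup_Q m[|\chi|^2].
\end{equation}
A smoother of $S$ has bias at most $Ck^{-\rho}$ and variance at most $Ck/n$.

Put $\delta_n=n^{-t_*}$, so that $k_*^{-\sigma}\asymp k_*/n\asymp\delta_n$. If $k\ge k_*$ and $x\in Q$, then C3 gives
\begin{equation}\label{flat}
\sup_Qc^\circ\le C\{c^\circ(x)+\delta_n\}.
\end{equation}
Bernstein's inequality, \eqref{cx}, \eqref{sm}, and \eqref{flat} now give, for $\chi=w_\eta$ and $\chi=w_\eta L(\cdot,\xi)$,
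\begin{equation}\label{pilot}
|\widetilde m[\chi](x)-m[\chi](x)|\le C\big\{(c^\circ(x)\delta_n\log n)^{1/2}+\delta_n\log n\big\}.
\end{equation}
The failure probability at a given $(x,\eta,\xi)$ can be made smaller than any fixed power of $1/n$ by enlarging $C$. Within each cube, the centered sum is Lipschitz in $(x,\eta,\xi)$ with a constant polynomial in $n$. A union bound over a grid of polynomial size therefore makes \eqref{pilot} simultaneous in $x$, $\eta\in\mathcal D$, $\xi\in[0,1]$, and all intervals. In the same way,
\[
\|\widetilde p-p\|_\infty\le C\{K^{-\rho}+(K\log n/n)^{1/2}\}=o(\mu).
\]
Let $\mathcal E$ be the intersection of these events. Until the last step of the proof we work on $\mathcal E$, fix $\eta\in\mathcal D$, and take all moments given $\mathcal G$.

\medskip\noindent\textbf{Levels:} For $u\ge u_*$, let $\mathcal X_u=\{x:u(x)=u\}$. We have $(\delta_n\log n/u_*)^{1/2}=o(\mu)$. By \eqref{cx} and \eqref{pilot}, on $\mathcal X_u$,
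\begin{equation}\label{rel}
c^\circ\asymp|\widetilde c_\eta|\asymp u,\qquad |1-c_\eta/\widetilde c_\eta|+|\widetilde b_\eta-b_\eta|=o(\mu).
\end{equation}
In particular $\widehat H_\eta$ is holomorphic on $\mathcal D$. By C4, $\Pr[X\in\mathcal X_u]\le Cu^\gamma$, and $\mathcal X_u$ is empty if $u<n^{-t}/C$. At inactive points, \eqref{pilot} gives $c^\circ\le3u_*$. So the inactive set is empty if $t<t_*$, and it has probability at most $Cu_*^\gamma$ otherwise.

\medskip\noindent\textbf{Residuals:} Let $\bar R_a(x)=m[R_a(\cdot,x)](x)$. Then $\bar R_1=(c_\eta/\widetilde c_\eta)(b_\eta-\widetilde b_\eta)$, and $\bar R_a=1-c_\eta/\widetilde c_\eta$ for $a\ge2$. On $\mathcal X_u$, \eqref{rel} gives $|\bar R_a|\le\mu$. Summing a geometric series,
\begin{equation}\label{geo}
b_\eta=\widetilde b_\eta+\sum_{r=1}^J\prod_{a=1}^r\bar R_a+O(1/n).
\end{equation}
For $x\in\mathcal X_u$ we have $|R_a(\cdot,x)|\le C/u$. By \eqref{cx} and \eqref{flat}, also $m[|R_a(\cdot,x)|^2]\le C/u$ throughout the cube of resolution $k_*$ containing $x$. Hence \eqref{sm} gives
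\begin{equation}\label{Rmom}
|\E\widehat R_{a,k}(x)-\bar R_a(x)|\le Ck^{-\sigma}/u\le C\mu,\qquad \Var\widehat R_{a,k}(x)\le Ck/(nu).
\end{equation}

\noindent\textbf{Odds:} The variables $\widehat p_a(x)$ are independent and bounded, and $\widehat\omega(x)$ is multilinear in them. Replacing each by $p(x)$ gives $\omega-p^{-1}(1-p/\widetilde p)^{J+1}$. Therefore
\begin{equation}\label{omom}
|\widehat\omega|\le C,\qquad |\E\widehat\omega-\omega|\le C(K^{-\rho}+1/n)\le C\mu,\qquad \Var\widehat\omega\le CK/n\le C\mu^2.
\end{equation}

\subsection{Bias}

Fix $x\in\mathcal X_u$. By independence of the folds, $\E[T_\bk\mid X=x]$ is a product. The factor $V$ contributes $1-p$ or $p\E\widehat\omega$. By \eqref{Rmom}, each $D_{a,k_a}$ contributes at most $C\mu$ in absolute value, and at most $Ck_a^{-\sigma}/u$ if $k_a>k_*$. Hence
\[
\big|\E[I(X\in\mathcal X_u)T_\bk]\big|\le CB(\bk,u).
\]
Put $\Delta_a=\bar R_a-\E\widehat R_{a,K}$. The sum of $\E[T_\bk\mid X=x]$ over \emph{all} indices of length $r$ telescopes to
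\[
(1-p)\prod_{a\le r}(\bar R_a-\Delta_a)+p\,\E\widehat\omega\sum_{a\le r}\Delta_a\prod_{a'\le r,\,a'\ne a}(\bar R_{a'}-\Delta_{a'}).
\]
Since $p\omega=1-p$, the terms linear in the $\Delta_a$ cancel when $\E\widehat\omega$ is replaced by $\omega$. The display therefore equals
\[
(1-p)\prod_{a\le r}\bar R_a+O\big(\max_a|\Delta_a|^2+|\E\widehat\omega-\omega|\max_a|\Delta_a|\big).
\]
Now $\E[H_\eta\mid X]=(1-p)b_\eta$. Using \eqref{geo}--\eqref{omom}, we obtain
\begin{equation}\label{bias}
\big|\E[I(X\in\mathcal X_u)(\widehat H_\eta-H_\eta)]\big|
\le C\Big\{u^\gamma\frac{K^{-\sigma}}u\Big(\frac{K^{-\sigma}}u+K^{-\rho}\Big)+\frac1n+\sum_{\bk\text{ not kept}}B(\bk,u)\Big\}.
\end{equation}

\subsection{Variance}

Let $\mathbb P_{\rm ev}$ denote the mean over the evaluation fold and $P_X$ the law of $X$. Suppose that a centered random function $Z(x)$ is independent across the cubes of resolution $k$, and that a random function $G(x)$ is independent of $Z$. The integrals of $GZ$ over different cubes are orthogonal, and each cube has probability at most $A/k$. The Cauchy--Schwarz inequality on each cube gives
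\begin{equation}\label{cell}
\E\Big|\int_{\mathcal X_u}GZ\,dP_X\Big|^2\le\frac{Cu^\gamma}k\sup_{x\in\mathcal X_u}\E|G(x)|^2\,\E|Z(x)|^2.
\end{equation}

\noindent\textbf{Terms of order at least two:} We claim that, for $r\ge2$,
\begin{equation}\label{var2}
\Var\mathbb P_{\rm ev}[I(X\in\mathcal X_u)T_\bk]\le CN(\bk,u)^2.
\end{equation}
Condition on all folds except the evaluation fold. By the law of total variance, the left side is at most
\[
\frac Cn\E[I(X\in\mathcal X_u)|T_\bk|^2]+\Var U,\qquad U=\int_{\mathcal X_u}F_0F_1\cdots F_r\,dP_X.
\]
Here $F_0$ is $1-p$ or $p\widehat\omega$. For $a\ge1$, $F_a=D_{a,k_a}$ if $k_a\le K$, and $F_a=\bar R_a-\widehat R_{a,K}$ otherwise.

Given $X=x$, the second moment of $D_{a,k_a}$ is at most $Cv(k_a)$ if $k_a\le K$. It is at most $C/u$ for every $k_a$, where for $K^+$ we also condition on $S=1$. Apply the latter bound to one largest entry and the former to the others. This bounds the first term by $CN(\bk,u)^2$.

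For $\Var U$, relabel the factors so that $k_1\le\dots\le k_r$. By \eqref{Rmom}, for $a\ge1$,
\[
|\E F_a|\le C\mu,\qquad \Var F_a\le Ck_a/(nu),\qquad \E|F_a|^2\le Cv(k_a).
\]
Each $F_a$ is independent across the cubes of some resolution at least $k_a/2^d$. Reveal the folds in the order $1,\dots,r$, from coarse to fine, and reveal the selection folds last. The $a$th martingale difference of $U$ is
\[
\int_{\mathcal X_u}\E F_0\,\Big(\prod_{1\le a'<a}F_{a'}\Big)(F_a-\E F_a)\Big(\prod_{a'>a}\E F_{a'}\Big)dP_X.
\]
By \eqref{cell} and $v\ge\mu^2$, its second moment is at most
\[
\frac{Cu^\gamma}{k_a}\,\frac{k_a}{nu}\,\mu^{2(r-a)}\prod_{a'=1}^{a-1}v(k_{a'})
\le\frac{Cu^{\gamma-1}}n\prod_{a'=1}^{r-1}v(k_{a'})=CN(\bk,u)^2.
\]
The function $\widehat\omega$ is independent across the cubes of resolution $K$. By \eqref{omom} and \eqref{cell}, the last difference has second moment at most $C(u^\gamma/n)\prod_{a\le r}v(k_a)$. This is at most $CN(\bk,u)^2$ because $v(k_r)\le C/u$. The claim follows.

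\medskip\noindent\textbf{Terms of order one:} On $\mathcal X_u$, the pilot term and the indices of length one sum to
\[
\widehat H^1_\eta=(1-S)\widetilde b_\eta+S\widehat\omega R_1+(1-S-S\widehat\omega)\widehat R_{1,K}.
\]
By \eqref{rel}, $R_1$ differs from $w_\eta(L_X-b_\eta)/c_\eta$ by at most $C\mu|w_\eta|/u$. Also $v(K)\le\mu^2/u$. With \eqref{cx}, \eqref{Rmom}, and \eqref{omom}, this gives
\begin{equation}\label{L2}
\E\big[|\widehat H^1_\eta-H_\eta|^2\mid X=x\big]\le C\mu^2/u\qquad(x\in\mathcal X_u).
\end{equation}
Given the other folds, the mean of $I(X\in\mathcal X_u)(\widehat H^1_\eta-H_\eta)$ is a $\mathcal G$-measurable quantity plus
\[
\int_{\mathcal X_u}p\,(\omega-\widehat\omega)(\widehat R_{1,K}-\bar R_1)\,dP_X.
\]
Reveal outcome fold 1 and then the selection folds. By \eqref{cell}, the variance of this integral is at most
\[
\frac{Cu^\gamma}K\Big\{\mu^2\frac K{nu}+\frac Knv(K)\Big\}\le C\mu^2\frac{u^{\gamma-1}}n.
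\]
Together with \eqref{L2},
\begin{equation}\label{var1}
\Var\mathbb P_{\rm ev}[I(X\in\mathcal X_u)(\widehat H^1_\eta-H_\eta)]\le C\mu^2u^{\gamma-1}/n.
\end{equation}

\subsection{Balancing bias and variance}

Write $u=n^{-\tau}$, so that $u^{\gamma-1}/n=n^{-2\alpha_1(\tau)}$. Define
\[
\kappa_j(\tau)=\frac{j(1+\tau)-\gamma\tau}{j(2\sigma+1)-1}.
\]
Substitution in \eqref{alpha} shows that, for $\tau<t_*$,
\begin{equation}\label{balance}
\alpha_j(\tau)=\gamma\tau+j(\sigma\kappa_j-\tau)=\alpha_1(\tau)-\tfrac12(j-1)(\kappa_j-1+\tau).
\end{equation}

\begin{lemma}\label{trade}
If $u=n^{-\tau}\in[u_*,1]$ and $\bk$ has length $r\ge2$, then
\[
\min\{B(\bk,u),N(\bk,u)\}\le\max\Big\{\mu n^{-\alpha_1(\tau)},\ \max_{2\le j\le r}n^{-\alpha_j(\tau)}\Big\}.
\]
\end{lemma}

\begin{proof}
If $k_{(2)}\le\mu^2nu$, then $N=\mu^{r-1}n^{-\alpha_1(\tau)}$, which suffices.

Otherwise, let $j$ be the larger of $2$ and the number of entries exceeding $nu$. Let $n^\kappa$ be the geometric mean of the $j$ largest entries. These entries exceed $\mu^2nu\ge n^{1-t_*+\epsilon}>k_*$. Every factor $k_a^{-\sigma}/u$ in $B$ is at most one, so
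\[
B\le n^{-\gamma\tau-j(\sigma\kappa-\tau)}.
\]
In $N$, we have $v(k_{(a)})=k_{(a)}/(nu)$ for $a\le j$, and $v(k_{(a)})\le1$ for $a>j$. Since $k_{(1)}\ge n^\kappa$,
\[
N\le n^{-\alpha_1(\tau)+(j-1)(\kappa-1+\tau)/2}.
\]
The first bound decreases in $\kappa$ and the second increases. By \eqref{balance}, both equal $n^{-\alpha_j(\tau)}$ at $\kappa=\kappa_j(\tau)$.
\end{proof}

\noindent\textbf{Conclusion:} Consider $\E|\mathbb P_{\rm ev}(\widehat H_\eta-H_\eta)|$. By \eqref{bias} and \eqref{var2}, each index of length at least two contributes at most $C\min\{B,N\}$ at each level, whether or not it is kept. The other terms in \eqref{bias} and \eqref{var1} contribute at most
\[
C\big\{n^{-\alpha_0(\tau)+3(2\sigma+\rho)\epsilon}+n^{-1}+\mu n^{-\alpha_1(\tau)}\big\}.
\]
By \eqref{Hmom}, the inactive set contributes nothing if $t<t_*$, and at most $Cn^{-\gamma t_*+3\gamma\epsilon}$ otherwise.

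There are $O(\log n)$ levels and $O(\log^Jn)$ indices. Nonempty levels have $\tau\le t_*-3\epsilon$ and $\tau\le t+C/\log n$, and the excess $C/\log n$ only changes constants. Apply Lemma \ref{trade}, \eqref{conc}, and \eqref{cauchy}, and sum over intervals and rotations. By Markov's inequality,
\[
\sup_{|\eta|\le\eta_n}|\Pn(\widehat H_\eta-H_\eta)|
=O_P\Big((\log n)^C\big\{n^{-\alin-\epsilon}+n^{-\arem+(C_0-1)\epsilon}\big\}\Big).
\]
Finally,
\[
\mathrm{Rem}(\eta)=\Big(\frac{n\pi_0}{n_0}-1\Big)\Pn\Phi_\eta+\frac n{n_0}\Pn(\widehat H_\eta-H_\eta),
\]
and $n\pi_0/n_0-1=O_P(n^{-1/2})$. This proves Theorem \ref{upper}.\qed

\section{Lower bounds}\label{app:lower}

\subsection{A moment-matching lemma}

The following lemma is an instance of the method of \cite{LNS,WY}.

\begin{lemma}\label{test}
For each $n$, let $f_z=f_0+\sum_{j=1}^Mz_j\varphi_j$, $z\in[0,1]^M$, be densities of $O$. Suppose that the $\varphi_j$ have disjoint supports and that $2n\int\varphi_j^2/f_0\le\mathcal I=O(1)$. Suppose that a parameter equals a constant plus $\sum_jT(z_j)$ under $f_z$. For an integer $r\ge1$, possibly depending on $n$, put
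\[
\Lambda=2^{-r}\Big|\sum_{l=0}^r(-1)^l\binom rlT(l/r)\Big|.
\]
Assume that $M\mathcal I^r/r!\to0$, and that either $r=1$ or $\sup T-\inf T=o(\sqrt M\Lambda)$. Then every estimator has error at least $M\Lambda/4$ with probability at least $1/2-o(1)$ under some $f_z$.
\end{lemma}

\begin{proof}
If $r=1$, compare $z=(0,\dots,0)$ with $z=(1,\dots,1)$. The parameters differ by $2M\Lambda$, and $n$ times the chi-squared divergence is at most $M\mathcal I/2\to0$. The two-point argument applies.

Otherwise, define two probability measures on $[0,1]$. Each has mass $1/2$ at zero. In addition, the first puts mass $2^{-r}\binom rl$ at $l/r$ for even $l$, and the second does so for odd $l$. Their moments agree up to order $r-1$, and their means of $T$ differ by $\Lambda$. Draw the $z_j$ independently from one of them.

Give the statistician a Poisson number of observations with mean $2n$. This number is at least $n$ with probability tending to one. The data on the supports of the $\varphi_j$ are then independent. As $\int\varphi_j=0$, the likelihood ratio on the $j$th support is $\mathcal L_z=\prod_i\{1+z\varphi_j(O_i)/f_0(O_i)\}$, and
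\[
\E_0[\mathcal L_z\mathcal L_{z'}]=\exp\Big(2nzz'\int\varphi_j^2/f_0\Big).
\]
Expand the exponential. The two mixed likelihood ratios have squared $L_2$ distance at most $\sum_{l\ge r}\mathcal I^l/l!\le e^{\mathcal I}\mathcal I^r/r!$. Each is at least $1/2$, because of the atom at zero. So the squared Hellinger distance between the two full mixtures is $O(M\mathcal I^r/r!)=o(1)$.

By Chebyshev's inequality, under each prior the parameter is within $M\Lambda/4$ of its mean with probability tending to one. The means differ by $M\Lambda$. An estimate with error below $M\Lambda/4$ would then identify the prior, but the two error probabilities of any test sum to at least $1-o(1)$.
\end{proof}

For smooth $T$, the mean value theorem for finite differences gives
\begin{equation}\label{fd}
\Lambda\ge(2r)^{-r}\inf_{[0,1]}|T^{(r)}|.
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

Fix $\tau\in[0,t]$. We bound the error at the single value $\eta=1+\tau\log n$. Put $\lambda=e^\eta$ and $u=n^{-\tau}/8$. Here $L_x(y)=y$, so $b_\eta=\lambda g/\{1+(\lambda-1)g\}$. When $g=u(1+\xi)$, this equals
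\begin{equation}\label{mob}
a_0-\frac{a_1}{1+\vartheta\xi},\qquad
a_0=\frac\lambda{\lambda-1},\quad a_1=\frac{a_0}{1+(\lambda-1)u},\quad \vartheta=\frac{(\lambda-1)u}{1+(\lambda-1)u}.
\end{equation}
We have $a_1\asymp1$ and $1/6\le\vartheta\le1/3$.

Let $\ell=n^{-\gamma\tau/d}$ and
\[
g_0(x)=u+\frac1{8d}\sum_{i=1}^d(x_i-\ell)_+^{d/\gamma},
\]
where the sum is omitted if $\gamma=0$. Since $d/\gamma\ge s$, the function $g_0$ has bounded H\"older norm of order $s$ and satisfies the inequality in C3.

Choose $\kappa\ge\tau/\sigma$, so that also $\kappa\ge\gamma\tau$. Divide $[0,\ell]^d$, where $g_0=u$, into $M=\lceil n^{(\kappa-\gamma\tau)/d}\rceil^d$ congruent cubes. Each has volume $1/k$, with $k\asymp n^\kappa$ and $M/k=n^{-\gamma\tau}$. For a nonzero smooth function $\Psi$ with compact support in $(0,1)^d$, let $\Psi_j$ be its copy rescaled to the $j$th cube. Put $\delta=n^{\tau-\sigma\kappa}/4\le1/4$.

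In both families below, $g-g_0$ is a sum of disjoint rescaled smooth bumps of height $O(u\delta)=O(k^{-\sigma})$. So $g$ has bounded H\"older norm. Moreover $g_0/2\le g\le2g_0\le1/2$, so $g$ and $1-g$ satisfy the inequality in C3. The set $\{g\le u'\}$ is empty if $u'<u/2$, and otherwise lies in a cube of side $C(u')^{\gamma/d}$. Hence $\Pr[g(X)\le u']\le C(u')^\gamma$. Finally, $c_\eta=e^{-\eta}+(1-e^{-\eta})g\ge g$ for $\eta\ge0$, and $c_\eta\ge1/2$ for $\eta<0$. So for large $A$ both families lie in $\mathcal P_n$, and also in $\mathcal Q$ when $\gamma>0$.

\medskip\noindent\textbf{A family with known design:} Take $X$ uniform, $p\equiv1/2$, $0\le\Psi\le1$, and $g=g_0+u\delta\sum_jz_j\Psi_j$. Lemma \ref{test} applies with
\[
\mathcal I\asymp\frac{nu\delta^2}k\asymp n^{1+\tau-(2\sigma+1)\kappa},\qquad
T(z)=-\frac{a_1}k\int_{[0,1]^d}\frac{dx}{1+\vartheta\delta z\Psi(x)}.
\]
Differentiate $r$ times, and use \eqref{fd}, $r!\ge(r/e)^r$, and $\int\Psi^r\ge(\int\Psi)^r$. With $C$ not depending on $r$, we get
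\begin{equation}\label{sep}
\Lambda\ge C^{-r}\delta^r/k,\qquad \sup T-\inf T\le C\delta/k,\qquad M\Lambda\ge C^{-r}n^{-\gamma\tau}\delta^r.
\end{equation}
For fixed $r$,
\begin{equation}\label{info}
M\mathcal I^r\asymp n^{-\{r(2\sigma+1)-1\}\{\kappa-\kappa_r(\tau)\}}.
\end{equation}
Below, $\epsilon'>0$ is arbitrarily small.

\medskip\noindent\textbf{Case 1: $r=1$ and $\tau\le t_*$.} We have $1-\tau\ge\tau/\sigma\ge\gamma\tau$, which implies $\kappa_1(\tau)\ge\tau/\sigma$. Take $\kappa=\kappa_1(\tau)+\epsilon'$. By \eqref{sep} and \eqref{info}, the lemma gives a lower bound of order $n^{-(1-\tau+\gamma\tau)/2-\sigma\epsilon'}$.

\medskip\noindent\textbf{Case 2: $r\ge2$ and $\tau<t_*$.} By Case 1 we may assume $\alpha_r(\tau)<\alpha_1(\tau)$. Then \eqref{balance} gives $\kappa_r(\tau)>1-\tau>\tau/\sigma$. Take $\kappa=\kappa_r(\tau)+\epsilon'$, so that $M\mathcal I^r\to0$ and hence $\mathcal I\to0$. The quantity
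\[
M\delta^{2r}\asymp M\mathcal I^r\{k/(nu)\}^r
\]
is of the order of a positive power of $n$ when $\epsilon'=0$, and therefore also for small $\epsilon'$. With \eqref{sep}, this gives $\sup T-\inf T=o(\sqrt M\Lambda)$. By \eqref{balance}, the lower bound has order $n^{-\alpha_r(\tau)-r\sigma\epsilon'}$.

\medskip\noindent\textbf{Case 3: $\tau=t_*$.} If $\gamma\sigma=1$, then $(1-t_*+\gamma t_*)/2=\gamma t_*$ and Case 1 suffices. If $\gamma\sigma<1$, take $\kappa=t_*/\sigma=1-t_*$ and $r=\lceil2\log n/\log\log n\rceil$. Then $\delta=1/4$, $\mathcal I=O(1)$, $C^r=n^{o(1)}$, and $r!=n^{2+o(1)}$. Also $M\asymp n^{(1-\gamma\sigma)\kappa}$, where the exponent lies in $(0,1)$. Both conditions of the lemma hold, and the lower bound is $n^{-\gamma t_*-o(1)}$.

\medskip\noindent\textbf{Case 4: $\gamma=0$ and $\tau=t>t_*$.} Take $\kappa=t/\sigma$. Then $\delta=1/4$, $M\asymp n^\kappa$, and $\mathcal I\asymp n^{1-t/t_*}$, a negative power of $n$. For a large fixed $r$ the lemma applies, and $M\Lambda$ is bounded away from zero. This proves the last assertion of the theorem.

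\medskip\noindent\textbf{A family with unknown design:} It remains to obtain $\alpha_0(\tau)$ for $\tau<t_*$. In the spirit of the lower bounds for rough designs \cite{AL,HL}, we let the covariate density carry the random perturbation. Take $\kappa=1+\epsilon'$, $|\Psi|\le1/4$, $\int\Psi=0$, and $\delta'=n^{-\rho\kappa}/4$. Outside $[0,\ell]^d$, keep the previous distribution. On the $j$th cube, let the sub-densities of $X$ on the events $\{S=1\}$, $\{S=1,Y=1\}$, and $\{S=0\}$ be, respectively,
\[
\tfrac12(1+z_j\Psi_j),\qquad \tfrac u2\{1+(z_j+\delta)\Psi_j\},\qquad \tfrac12\{1+(z_j-\delta')\Psi_j\}.
\]
The density of $O$ is affine in $z$, and $\pi_0=1/2$. On the cube,
\[
g=u\Big(1+\frac{\delta\Psi_j}{1+z_j\Psi_j}\Big),\qquad
p=\frac12+\frac{\delta'\Psi_j}{2\{2+(2z_j-\delta')\Psi_j\}},
\]
so C1 and C2 hold. The ratios $\varphi_j/f_0$ are bounded, so we may take $\mathcal I=Cn^{-\epsilon'}$.

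Put $W=1+(z+\vartheta\delta)\Psi$. Then
\[
\frac{\{1+(z-\delta')\Psi\}(1+z\Psi)}W=W-(2\vartheta\delta+\delta')\Psi+\vartheta\delta(\vartheta\delta+\delta')\frac{\Psi^2}W.
\]
By \eqref{mob} and $\int\Psi=0$, up to an additive constant,
\[
T(z)=-\frac{a_1}k\,\vartheta\delta(\vartheta\delta+\delta')\int\frac{\Psi^2}{1+(z+\vartheta\delta)\Psi}.
\]
Fix an even $r>\kappa/\epsilon'$, so that $M\mathcal I^r\to0$. The $r$th derivative of the integral is $r!\int\Psi^{r+2}W^{-r-1}$, which is bounded below. Thus $\Lambda\asymp\delta(\delta+\delta')/k$, and $\sup T-\inf T=O(\Lambda)$. Since $\gamma\tau<1$, we have $M\to\infty$, and the lemma applies. The lower bound has order
\[
n^{-\gamma\tau}\delta(\delta+\delta')\gtrsim n^{-\alpha_0(\tau)-(2\sigma+\rho)\epsilon'}.
\]

Applying these bounds with $\tau=0$ and $\tau=\min(t,t_*)$ covers every exponent in $\min\{\alin,\arem\}$. Taking $\epsilon'$ small proves Theorem \ref{lower}.\qed

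\section{Results for the entire curve}\label{app:whole}

We prove Theorem \ref{whole}. For $\eta\ge0$, $c_\eta$ is a convex combination of $1$ and $g$; for $\eta<0$, it is a convex combination of $1$ and $1-g$. Hence $\mathcal Q\subset\mathcal P_n$. Put $G_\eta=e^\eta g/(1-g+e^\eta g)$ and $\Delta=L_X(1)-L_X(0)$. Checking the two values of $Y$ shows that
\begin{equation}\label{bin}
H_\eta=(1-S)\{L_X(0)+\Delta G_\eta\}+S\omega\Delta\frac{Y-g}{g(1-g)}(G_\eta-G_\eta^2).
\end{equation}

\noindent\textbf{The ends of the curve:} For $\eta\ge\eta_n$, we have $1-G_\eta\le\min\{1,n^{-t}/g\}$. Also $\E[|Y-g|\mid X,S=1]=2g(1-g)$. Therefore
\begin{equation}\label{ends}
\E\sup_{\eta\ge\eta_n}|H_\eta-H_{\eta_n}|\le C\E\min\{1,n^{-t}/g(X)\}\le C(n^{-t/2}+n^{-\gamma t/2})\le C/n.
\end{equation}
The case $\eta\le-\eta_n$ is symmetric. So the bounds of Theorem \ref{upper} extend to $\eta\in\mathbb R$.

\medskip\noindent\textbf{The exponent:} Here $t>t_*$, so $\alpha_r(t)=\gamma t_*$ for all $r$. At zero, $\alpha_0(0)=\min\{2\sigma,\sigma+\rho\}$ and $\alpha_1(0)=1/2$. For $r\ge2$,
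\[
\alpha_r(0)=\frac{(r-1)\,r\sigma+2r\sigma\cdot\frac12}{(r-1)+2r\sigma}
\]
is a weighted average of $r\sigma$ and $1/2$ with positive weights. It is at least $\min\{2\sigma,1/2\}$, and it exceeds $1/2$ if $2\sigma>1/2$. This gives the stated value of $\min\{\alin,\arem\}$. The lower bound holds because the distributions in Appendix \ref{app:lower} belong to $\mathcal Q$.

\medskip\noindent\textbf{Weak convergence:} Under the additional conditions, $\arem>\alin=1/2$, so the remainder is $o_P(n^{-1/2})$ for small $\epsilon$. The inequalities $1/2<\gamma\sigma/(1+\sigma)$ and $\gamma\sigma\le1$ force $\sigma<1$ and $\gamma>1$. Hence $\E[1/\{g(1-g)\}]<\infty$, and $S(Y-g)/\{g(1-g)\}$ is square integrable.

The classes $\{G_\eta\}$ and $\{G_\eta^2\}$ are bounded, and they are continuous and increasing in $\eta$. Multiplied by a fixed square-integrable function, each is a pointwise measurable VC-subgraph class with a square-integrable envelope, and is therefore Donsker \cite[Sections 2.5--2.6]{VW}. By \eqref{bin}, $\{\Phi_\eta:\eta\in\mathbb R\}$ is Donsker. This gives the Gaussian limit.

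\medskip\noindent\textbf{The multiplier process:} For a Donsker class of centered functions, the Gaussian multiplier process has the same weak limit as the empirical process, given the data and in probability \cite[Theorem 2.9.6]{VW}. Since $\widehat\phi$ is uniformly consistent and $n_0/n\to\pi_0$, it remains to show that
\[
\sup_{\eta\in\mathbb R}\Big|n^{-1/2}\sum_iZ_i(\widehat H^1_\eta-H_\eta)(O_i)\Big|=o_P(1).
\]
Work on $\mathcal E$, with one evaluation fold and $\eta\in\mathcal D$. By \eqref{L2}, the part of the sum with $X_i\in\mathcal X_u$ has second moment at most $C\mu^2u^{\gamma-1}\le C\mu^2$. By \eqref{Hmom}, the inactive part has first absolute moment at most $C\sqrt n\,u_*^\gamma$, which is a negative power of $n$ for small $\epsilon$. Apply \eqref{cauchy} and sum over levels, intervals, and rotations. This handles $|\eta|\le\eta_n$. By \eqref{ends}, the remaining values of $\eta$ add $O_P(n^{-1/2})$.\qed

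\end{document}
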